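Claude

*Autonomous unpublished manuscript*

Research paper

# Stress-constrained truss design from polylogarithmically many samples of a subgaussian load

**Abstract** We ask how many observations of a random load are needed to design a light and safe elastic truss. The ground structure is arbitrary and has $m$ bars. The load is subgaussian with a known constant $L$; its law is otherwise unknown and may have any dimension. We prove that $O(L^4\varepsilon^{-2}\log^4(m/(\varepsilon\alpha)))$ samples yield, with probability $1-\alpha$, a design whose true root mean square stress is admissible in every bar, and whose weight is within a factor $1+\varepsilon$ of the least possible. At least of the order of $\varepsilon^{-2}\log m$ samples are necessary. For centred elliptical laws of known radial type, including all centred Gaussian laws, a multiple of this design solves the relaxed problem of Evgrafov and Patriksson within $(1+\varepsilon)^2$, for every value of the relaxation parameter at which that problem is feasible. For general subgaussian laws it does so within a factor that grows as the square root of the logarithm of the inverse relative relaxation parameter. Improving the order of this factor requires nearly linearly many samples.

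**Key words** stochastic programming, stress constraints, sample complexity, proximal methods, discretization

## 1 Introduction

Evgrafov and Patriksson (2003) showed that the lightest truss under almost sure stress constraints reacts discontinuously to errors in the law of the load. They restored stability by bounding an expected stress violation instead. Their stability and discretization theorems are limit statements for a fixed ground structure, and leave open how well the law must be known. A large structure may have millions of load components, and estimating their covariance matrix to relative accuracy takes at least as many observations.

We show that, for subgaussian loads, a polylogarithmic number of observations is enough. The stress in every bar can thus be controlled long before the observed loads span the load space.

Let $x_i\ge0$ be the volume of bar $i=1,\dots,m$, and let $w(x)=\sum_i x_i$. We choose units in which the Young modulus and the stress limit equal one. The strain of bar $i$ under a displacement $u\in\mathbb R^d$ is $b_i^Tu$, where the $b_i$ span $\mathbb R^d$. The stiffness matrix is $K(x)=\sum_i x_ib_ib_i^T$.

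A design *carries* the random load $f$ if $f$ lies in the range of $K(x)$ almost surely. We then put
$$\sigma_i(x)=b_i^TK(x)^+f,\qquad s_i=x_i\sigma_i(x),$$
where $K^+$ is the pseudoinverse. The $s_i$ (force times length) solve the principle of minimum complementary energy. They are linear in $f$, and $\sigma_i(tx)=\sigma_i(x)/t$. With zero lower bounds, the problem of Evgrafov and Patriksson reads
$$(\mathcal P^\delta)\quad\begin{cases}\min\ w(x)\\ \text{s.t. } x\ge0 \text{ carries } f,\\ \phantom{\text{s.t. }}\mathcal G(x):=\mathbb E\sum_{i:\,x_i>0}\dfrac{[|s_i|-x_i]_+^2}{x_i}\le\delta .\end{cases}$$
The case $\delta=0$ is the problem with almost sure stress constraints.

For a random variable $Z$ we write $\|Z\|=(\mathbb EZ^2)^{1/2}$. The $\ell_1$-norm of a vector is $|\cdot|_1$. We assume throughout that $f$ is square integrable, is not almost surely zero, and satisfies

(S) $\ \mathbb E\exp\big((u^Tf)^2/L^2\big)\le2$ whenever $\|u^Tf\|\le1$.

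Jensen's inequality gives $e^{1/L^2}\le2$, so $L>1$. The assumption holds with $L=3$ for every Gaussian law, for the uniform law on an ellipsoid, and for linear images of independent random signs and standard normal variables. It places no restriction on the covariance matrix.

Our reference weight is
$$W=\inf\Big\{\sum_i\|s_i\| \;\Big|\; \sum_i b_is_i=f\ \text{a.s.}\Big\}\in(0,\infty),$$
where the infimum is over all square integrable force fields. Every design that carries the load satisfies
$$W\le\sum_i x_i\|\sigma_i(x)\|. \tag{1}$$
In particular, a design whose present bars have root mean square stresses at most one weighs at least $W$. If $x$ is feasible in $(\mathcal P^\delta)$ and $I$ is a set of bars of total weight $w_I$, then $|s_i|\le x_i+[|s_i|-x_i]_+$ and the Cauchy–Schwarz inequality give
$$\sum_{i\in I}\|s_i\|\le w_I+\sqrt{\delta w_I}. \tag{2}$$

Sampling methods with guarantees have been applied to trusses by Calafiore and Dabbene (2008). The standard sample sizes for scenario programs grow linearly with the number of design variables (Calafiore and Campi 2006). Stochastic gradient methods work well in practice for compliance objectives (Zhang *et al.* 2017; Li and Zhang 2021), and the bound for entropic mirror descent is logarithmic in $m$ (Nemirovski *et al.* 2009). That bound, however, involves the size of the gradient over the whole design space. Here the gradient consists of squared stresses, which are unbounded as bars become thin. Moreover, a nearly optimal compliance does not prevent an individual bar from being heavily overstressed.

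The closest theoretical work is that of Foster *et al.* (2019), who use the recursive regularization of Allen-Zhu (2018) to make a gradient small from few samples. Their bound is proportional to a uniform bound on the Euclidean variance of the gradient. In our problem this variance can be of order $m$ even at the optimum.

We borrow the idea of recursion from these two papers. We also use implicit stochastic steps (Asi and Duchi 2019), envelope functions as measures of progress (Davis and Drusvyatskiy 2019), and two-sided multiplicative weights (Kivinen and Warmuth 1997). The link between stiffest and lightest trusses is classical for a single load (see Achtziger *et al.* 1992), and expected compliance was studied by Alvarez and Carrasco (2005). The new ingredient is an analysis in which the sampling noise is evaluated only at nearly safe designs, however overstressed the iterates themselves may be.

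## 2 Why discretization is not enough

The usual approach replaces the law by an empirical measure and imposes a lower bound $x\ge\rho\mathbf 1$. Empirical minimization is known to overfit in some high-dimensional convex problems (Feldman 2016). The next example shows that it can do so for trusses, whatever $\rho$ is chosen and even if the result is rescaled afterwards. A *roller* is a node that can move only horizontally.

*Example 1 (Fan truss).* Place roller $0$ at the origin, and rollers $1,\dots,n$ at other points of the circle with diameter from $(0,0)$ to $(1,0)$. Join roller $j$ to a support by a horizontal bar of unit length, and to roller $0$ by a second bar. The two strains are $u_j$ and $u_j-u_0$; we mark the second bar with a prime. Add $n^2$ separate unloaded bars, so that $m=n^2+2n$.

Apply independent standard normal forces $\xi_j$ at the rollers $j\ge1$, and the force $-\frac12\sum_j\xi_j$ at roller $0$. Equilibrium means
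$$s_j+s_j'=\xi_j,\qquad \sum_j(s_j'-s_j)=0. \tag{3}$$
Let $\delta=1$ and let $n$ be large. Giving each loaded bar the volume $\sqrt{\ln n}$ produces the stresses $\xi_j/(2\sqrt{\ln n})$ and $\mathcal G=O(1/n)$. Hence $\operatorname{val}(\mathcal P^1)\le2n\sqrt{\ln n}$.

Take $N\le n$ samples and any $\rho\ge0$. With probability $1-o(1)$, all sampled $|\xi_j|$ are at most $A=3\sqrt{\ln n}$, and their empirical means sum to at least $n/2$.

Consider the merged problem: minimize $\sum_jX_j$ over $X_j\ge2\rho$, subject to the empirical mean of $\sum_j[|\xi_j|-X_j]_+^2/X_j$ being at most one. By the Cauchy–Schwarz inequality, $X_j=x_j+x_j'$ is feasible in it whenever $x$ is feasible in the discretized problem. Let $X$ be optimal. Then $0<X_j\le\max(A,2\rho)$.

Split $X_j$ as $x_j'=\theta_jX_j$ and $x_j=(1-\theta_j)X_j$. Require both parts to be at least $\rho$, and require $\sum_j(\theta_j-\frac12)\xi_j=0$ for each sample. These conditions define a polytope containing $\theta=\frac12\mathbf 1$. For each of its points, the displacement $u_0=0$, $u_j=\xi_j/X_j$ is in equilibrium with each sample. With the unloaded bars at volume $\rho$, each point therefore gives a globally optimal solution of the discretized problem.

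Choose a vertex, and let $x$ be its design. For all but at most $N$ indices, the lighter bar of the pair has volume $\rho$. The lighter bars thus have total weight $B\le NA+n\rho$. We have $w(x)\ge n^2\rho$, and (2) for the empirical measure gives $w(x)\ge n/3$. Hence $B\le4NAw(x)/n$.

Suppose that $tx$ is feasible for the true law, and let $r_j$ be the force variable of the lighter bar of pair $j$. Then $s_j'-s_j=\pm(\xi_j-2r_j)$, with signs that depend only on $x$. By (3) and (2),
$$\sqrt n/2\le\sum_j\|r_j\|\le tB+\sqrt{tB}.$$
So $tB\ge\sqrt n/3$, and
$$w(tx)\ge\frac{\sqrt n}{72N\ln n}\operatorname{val}(\mathcal P^1).$$

Other solutions of the discretized problem may be good. But no guarantee covering all of them is possible with fewer than about $m^{1/4}/\log m$ samples. We therefore look for a method with the following properties:

(i) its sample size is polylogarithmic in $m$, and independent of the geometry and of the load dimension;

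(ii) it controls the stress in every bar under the true law;

(iii) it gives a nearly minimal weight; and

(iv) it solves only convex single-load problems.

Section 3 contains three lemmas. In Sect. 4 we describe one stage of the method and prove that it is a contraction. Theorem 1 in Sect. 5 establishes (i)–(iv) for root mean square stresses, and Theorem 2 in Sect. 6 transfers the result to $(\mathcal P^\delta)$. Section 7 gives lower bounds that hold for every method.

## 3 Auxiliary results

For $x>0$ the compliance is
$$c(x,f)=f^TK(x)^{-1}f=\max_u\Big\{2u^Tf-\sum_ix_i(b_i^Tu)^2\Big\}. \tag{4}$$
Its mean $c(x)$ is convex and smooth. With $v_i(x)=\|\sigma_i(x)\|^2$ we have $c(x)=\sum_ix_iv_i(x)$ and $\partial c/\partial x_i=-v_i$.

**Lemma 1.**

(a) *If $x>0$, then $c(x)\le W\max_i\|\sigma_i(x)\|$.*

(b) *$W^2/m\le c(\mathbf 1)\le W^2$.*

(c) *If $x,p\ge\rho\mathbf 1$ with $\rho>0$, then*
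$$\max_i\|\sigma_i(x)\|\le(1+|x-p|_1/\rho)\max_i\|\sigma_i(p)\|.$$

*Proof.* Let $s$ be any force field in equilibrium with $f$. Then $c(x)=\mathbb E\sum_is_i\sigma_i(x)$, which gives (a).

The complementary energy principle gives $c(\mathbf 1)\le\sum_i\|s_i\|^2\le(\sum_i\|s_i\|)^2$. The other half of (b) follows from (1) and the Cauchy–Schwarz inequality.

For (c), use the identity
$$\sigma_i(x)-\sigma_i(p)=\sum_j(p_j-x_j)\,b_i^TK(x)^{-1}b_j\,\sigma_j(p).$$
Since $K(x)\succeq\rho b_ib_i^T$, we have $b_i^TK(x)^{-1}b_i\le1/\rho$ for all $i$. Hence $|b_i^TK(x)^{-1}b_j|\le1/\rho$. ∎

Fix $\rho>0$ and put $J=c+w$. For $a\ge\rho\mathbf 1$ and $0\le\tau\le\frac12$ define
$$J_\tau(a)=\min_{p\ge\rho\mathbf 1}\{J(p)+\tau|p-a|_1\}.$$
This is a convex function of $a$. Let $p_\tau(a)$ be the minimizer of least Euclidean norm, which depends measurably on $a$. It also depends on the unknown law, and is used only in the analysis. It is always nearly safe and nearly optimal.

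**Lemma 2.** *The design $p=p_\tau(a)$ satisfies*

(a) *$v_i(p)\le1+\tau$ for all $i$;*

(b) *$w(p)\le m\rho+W\sqrt{1+\tau}/(1-\tau)$;*

(c) *$2c(p)+\sum_ia_i(1-v_i(p))\ge J_\tau(a)$.*

*Proof.* Increasing $p_i$ cannot lower the objective, so $1-v_i(p)+\tau\ge0$. This is (a).

If $p_i>\rho$, we may also decrease $p_i$, so $v_i(p)\ge1-\tau$. By Lemma 1(a),
$$(1-\tau)(w(p)-m\rho)\le c(p)\le W\sqrt{1+\tau},$$
which is (b).

Moving from $p$ towards $a$ shows that $\nabla J(p)^T(a-p)\ge\tau|p-a|_1$. The left-hand side of (c) equals $J(p)+\nabla J(p)^T(a-p)$, so (c) follows. ∎

For $y\ge0$ and $y'>0$ let
$$H(y,y')=\sum_j\big(y_j\ln(y_j/y_j')-y_j+y_j'\big)\ge0.$$
The last lemma is the three-point inequality of Chen and Teboulle (1993).

**Lemma 3.** *Let $Y$ be a closed convex subset of the non-negative orthant containing $y'>0$. Let $F$ be non-negative and convex on $Y$, and smooth near $Y$. Then $F+H(\cdot,y')$ has a unique minimizer $y''$ on $Y$. It is positive, and for all $y\in Y$,*
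$$F(y'')+H(y'',y')+H(y,y'')\le F(y)+H(y,y').$$

*Proof.* The objective is coercive and strictly convex. At a point with a zero coordinate, its derivative towards $y'$ is $-\infty$, so $y''>0$. Optimality and convexity give
$$F(y'')-F(y)\le(\ln y''-\ln y')^T(y-y'').$$
The right-hand side equals $H(y,y')-H(y,y'')-H(y'',y')$. ∎

## 4 Halving the distance to a safe design

A *stage* has positive parameters $\mu\le\rho\le R$ and $\gamma$, a length $T$, and the step size $\eta=\gamma/(12L^4)$. Its input is a design $a\in[\rho,R]^m$ and a number $\tau\ge0$.

We describe a change of design by the added and removed material, $y=(y^+,y^-)\in\mathbb R_+^{2m}$. Put
$$x(y)=a+y^+-y^-,\qquad Y=\{y\ge0\mid x(y)\in[\rho,R]^m\},$$
$$F(y,f)=c(x(y),f)+w(x(y))+(\tau+\gamma)\mathbf 1^Ty.$$
Start from $y^0=\mu\mathbf 1$. For $k=1,\dots,T$, draw a new sample $f_k$ and solve the convex single-load problem
$$y^k=\arg\min_{y\in Y}\{\eta F(y,f_k)+H(y,y^{k-1})\}. \tag{5}$$
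The output is $a'=T^{-1}\sum_{k=0}^{T-1}x(y^k)$, which lies in $[\rho,R]^m$.

**Proposition 1.** *Suppose that $m\rho\le W/2$, $R\ge3W$, $\tau':=\tau+4\gamma\le\frac12$, and $\eta\gamma T\ge\max\{1,\ln(R/\mu)\}$. Put $D=|p_\tau(a)-a|_1$ and $D'=|p_{\tau'}(a')-a'|_1$. Then*
$$\mathbb ED'\le\tfrac12(D+m\mu).$$

*Proof.* Let $p=p_\tau(a)$. By Lemma 2(b), $w(p)\le3W\le R$. Therefore $y^*=([p-a]_+,[a-p]_+)$ belongs to $Y$ and has entries at most $R$. It satisfies
$$\mathbb EF(y^*,f)=J_\tau(a)+\gamma D,\qquad H(y^*,y^0)\le D\ln(R/\mu)+2m\mu. \tag{6}$$

Fix $k$, and let $\mathbb E_k$ denote expectation given $f_1,\dots,f_{k-1}$. Write $y'=y^{k-1}$ and $x'=x(y')$, and let $M_k$ be the minimal value in (5). We bound $M_k$ from below by testing (4) with the displacement of the nearly safe design $q=p_{\tau'}(x')$.

Put $u=K(q)^{-1}f_k$ and $\sigma_i=b_i^Tu$. For all $y\in Y$,
$$F(y,f_k)\ge A+g^T(y-y'),$$
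where
$$A=2u^Tf_k+\sum_ix_i'(1-\sigma_i^2)+(\tau+\gamma)|y'|_1,\qquad g_i^\pm=\tau+\gamma\pm(1-\sigma_i^2).$$
Over the whole orthant, $\eta g^T(y-y')+H(y,y')$ is minimized at $y_j=y_j'e^{-\eta g_j}$. With $\psi(t)=e^t-1-t$, this gives
$$M_k\ge\eta A-\sum_{j=1}^{2m}y_j'\,\psi(-\eta g_j). \tag{7}$$

The design $q$ is independent of $f_k$. Lemma 2(c) therefore yields
$$\mathbb E_kA\ge J_{\tau'}(x')+(\tau+\gamma)|y'|_1. \tag{8}$$

Next, $|g_i^\pm|\le2+\sigma_i^2$, and $\mathbb E_k\sigma_i^2\le2$ by Lemma 2(a). By (S), the variable $Z=(2+\sigma_i^2)/(2L^2)$ satisfies $\mathbb E_ke^Z\le4$, and hence $\mathbb E_k\psi(Z)\le3$. The power series of $\psi$ shows that
$$\psi(t)\le\theta^2\psi(Z)\quad\text{if } |t|\le\theta Z,\ Z\ge0,\ 0\le\theta\le1. \tag{9}$$
Taking $\theta=2L^2\eta\le1$, we obtain
$$\mathbb E_k\psi(-\eta g_i^\pm)\le12L^4\eta^2=\eta\gamma. \tag{10}$$

Since $|y'|_1\ge|x'-a|_1$, the bounds (7), (8) and (10) imply
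$$\mathbb E_kM_k\ge\eta\big(J_{\tau'}(x')+\tau|x'-a|_1\big).$$
Combining this with Lemma 3 at $y=y^*$ and with (6), we get
$$\eta\big(J_{\tau'}(x')+\tau|x'-a|_1\big)+\mathbb E_kH(y^*,y^k)\le\eta\big(J_\tau(a)+\gamma D\big)+H(y^*,y^{k-1}).$$
All terms are non-negative, so by induction they have finite expectations. Sum over $k$, and use convexity, (6) and the assumption on $T$:
$$\mathbb E\big[J_{\tau'}(a')+\tau|a'-a|_1\big]\le J_\tau(a)+2\gamma(D+m\mu). \tag{11}$$

Finally, with $p'=p_{\tau'}(a')$, the triangle inequality gives
$$J_{\tau'}(a')+\tau|a'-a|_1\ge J(p')+\tau|p'-a|_1+4\gamma D'\ge J_\tau(a)+4\gamma D'.$$
Inserting this into (11) completes the proof. ∎

## 5 Sample size for stress control in every bar

We now prove the main result. The method uses only the vectors $b_i$, the numbers $L,\varepsilon,\alpha$, and independent samples of the load. The problems (5) are taken to be solved exactly.

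**Theorem 1.** *Assume* (S), *and let $0<\varepsilon,\alpha\le\frac12$. There is an absolute constant $C$ such that, from*
$$N\le C\,L^4\varepsilon^{-2}\ln^4\frac{m}{\varepsilon\alpha}$$
*samples and at most $N$ problems of the form* (5), *one obtains a design $\hat x>0$ that satisfies, with probability at least $1-\alpha$,*
$$\mathbb E\,\sigma_i(\hat x)^2\le1\quad(i=1,\dots,m),\qquad w(\hat x)\le(1+\varepsilon)W. \tag{12}$$
*Here the expectation is over a new load drawn from the true law.*

*Proof.* We first find a rough scale. The ratio $c(\mathbf 1,f)/c(\mathbf 1)$ is a convex combination of the variables $\sigma_i(\mathbf 1)^2/v_i(\mathbf 1)$ with $v_i(\mathbf 1)>0$. By (S) and Jensen's inequality, $Z=c(\mathbf 1,f)/(L^2c(\mathbf 1))$ satisfies $\mathbb Ee^Z\le2$. By (9),
$$\mathbb Ee^{\pm\theta Z}\le\exp(\pm\theta/L^2+\theta^2)\qquad(0\le\theta\le1).$$
Let $\hat c$ be the mean of $c(\mathbf 1,f)$ over $N_0=\lceil16L^4\ln(4/\alpha)\rceil$ samples. Chernoff's bound with $\theta=1/(4L^2)$ shows that $\hat c/c(\mathbf 1)\in[\frac12,\frac32]$ with probability at least $1-\alpha/2$. Condition on these samples and assume that this event occurs. By Lemma 1(b), the number $\hat W=\sqrt{\hat c/2}$ satisfies
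$$W/(2\sqrt m)\le\hat W\le W.$$

Choose
$$\zeta=\frac\varepsilon5,\qquad\rho=\frac{\zeta\hat W}m,\qquad R=6\sqrt m\,\hat W,\qquad\mu=\frac{\alpha\zeta\rho}{4m},$$
$$\ell=\Big\lceil\log_2\frac R\mu\Big\rceil=\Big\lceil\log_2\frac{24m^{5/2}}{\alpha\zeta^2}\Big\rceil,\qquad\gamma=\frac\zeta{4\ell},\qquad T=\Big\lceil\frac{192L^4\ell^3}{\zeta^2}\Big\rceil.$$
Then $\eta\gamma T\ge\ell$. Start from $a_0=\rho\mathbf 1$. For $j=0,\dots,\ell-1$, run a stage with input $a_j$ and $\tau=4\gamma j$, and call its output $a_{j+1}$. The total number of samples is $N_0+\ell T$, which obeys the stated bound.

Proposition 1 applies to every stage. Put $D_j=|p_{4\gamma j}(a_j)-a_j|_1$. Lemma 2(b) gives $D_0\le R$, and therefore
$$\mathbb ED_\ell\le2^{-\ell}R+m\mu\le2m\mu=\alpha\zeta\rho/2.$$
By Markov's inequality, $D_\ell\le\zeta\rho$ with probability at least $1-\alpha/2$.

On this event, Lemmas 1(c) and 2(a) give $\|\sigma_i(a_\ell)\|\le(1+\zeta)^{3/2}$ for all $i$. So $\hat x=(1+\zeta)^{3/2}a_\ell$ satisfies the stress bounds in (12). By Lemma 2(b) and $\zeta\le0.1$,
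$$w(\hat x)\le(1+\zeta)^{3/2}\Big(\frac{\sqrt{1+\zeta}}{1-\zeta}+\zeta+\zeta^2\Big)W\le(1+5\zeta)W.\qquad∎$$

*Remark 1.* The method is stable under modelling errors. Suppose that the samples come from an arbitrary law within total variation distance $\kappa$ of the true one. The two laws of the whole sample are then within $N\kappa$ of each other. Hence (12) still holds for the true law with probability at least $1-\alpha-N\kappa$.

*Remark 2.* By (S) and a union bound, a design $\hat x$ satisfying (12), multiplied by $L\sqrt{\ln(2m/\beta)}$, meets all stress constraints simultaneously with probability at least $1-\beta$. The sample size does not depend on $\beta$.

## 6 Solution of the relaxed problem

A single design satisfying (12) serves all values of the relaxation parameter. We call the law *centred elliptical of type $Z$* if $u^Tf$ is distributed as $\|u^Tf\|Z$ for every $u$. All centred Gaussian laws have the same type. So do the uniform laws on all centred ellipsoids of a given dimension.

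**Theorem 2.** *Let $\hat x$ satisfy* (12) *with $\varepsilon\le\frac12$, and put $\hat w=w(\hat x)$.*

(a) *Let the law be centred elliptical of type $Z$, and put $\varphi(r)=\mathbb E[r|Z|-1]_+^2$. Let $\delta\ge0$ be such that $(\mathcal P^\delta)$ is feasible, and let $t$ be the least positive number with $t\hat w\varphi(1/t)\le\delta$. Then $t\hat x$ is feasible in $(\mathcal P^\delta)$, and*
$$w(t\hat x)\le(1+\varepsilon)^2\operatorname{val}(\mathcal P^\delta).$$

(b) *Let the law be any law satisfying* (S), *let $0<\delta\le W$, and put $t=L\sqrt{\ln(eL\hat w/\delta)}$. Then $t\hat x$ is feasible in $(\mathcal P^\delta)$, and*
$$w(t\hat x)\le5L\sqrt{\ln(5LW/\delta)}\,\operatorname{val}(\mathcal P^\delta).$$

*Proof.* (a) Stresses are linear in $f$, so $\mathcal G(x)=\sum_ix_i\varphi(\|\sigma_i(x)\|)$. The function $\varphi$ is convex and non-decreasing, and $\varphi(r/\lambda)\le\varphi(r)/\lambda^2$ for $\lambda\ge1$.

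Let $x$ be feasible, with weight $w$. Jensen's inequality and (1) give $\delta\ge w\varphi(W/w)$. For $t'=(1+\varepsilon)w/W$ we then have
$$t'\hat w\varphi(1/t')\le w\varphi(W/w)\le\delta.$$
The function $t\mapsto t\varphi(1/t)$ is continuous and tends to infinity at zero. Hence $t$ exists and $t\le t'$, so $t\hat w\le(1+\varepsilon)^2w$. Feasibility follows from $\mathcal G(t\hat x)\le t\hat w\varphi(1/t)$.

(b) Since $\hat w\ge W\ge\delta$, we have $t\ge L$. For $r\ge0$,
$$[r-t]_+^2\le[r^2-t^2]_+\le L^2\exp\big((r^2-t^2)/L^2-1\big).$$
By (S),
$$\mathcal G(t\hat x)=t^{-1}\sum_i\hat x_i\,\mathbb E[|\sigma_i(\hat x)|-t]_+^2\le L\hat we^{-t^2/L^2}\le\delta.$$
By (1) and (2), the weight $w$ of any feasible design satisfies $W\le w+\sqrt{wW}$, so $w\ge W/3$. The claim follows from $\hat w\le\frac32W$. ∎

Part (a) includes $\delta=0$ when $Z$ is bounded. The non-relaxed, almost sure constraints are then met on the basis of finitely many samples.

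## 7 Lower bounds

The results of this section hold for all methods, including randomized ones with unlimited computing time. The first shows that the factor $\varepsilon^{-2}$ and one logarithm in Theorem 1 are necessary.

**Theorem 3.** *Consider $m$ disjoint bars of unit length under independent centred Gaussian axial loads. Let $\varepsilon\le\frac18$ and $N\le\varepsilon^{-2}(\ln m)/1152$. For every method using $N$ samples there are variances for which it achieves* (12) *with probability only $o(1)$ as $m\to\infty$.*

*Proof.* Put $r=1+8\varepsilon$, and choose the standard deviations $r_i$ independently and uniformly from $\{1,r\}$. Then $W=\sum_ir_i\le2m$. Condition (12) implies $x_i\ge r_i$ and $\sum_i(x_i-r_i)\le2\varepsilon m$. So at most $m/4$ bars have both $r_i=1$ and $x_i\ge r$.

With probability $1-o(1)$, at least $3m/8$ of the $r_i$ equal one. Success then requires that $I=\{i\mid x_i<r\}$ has at least $m/8$ elements and that $r_i=1$ throughout $I$.

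Let $\Lambda_i$ be the likelihood ratio of $r_i=1$ to $r_i=r$. A Gaussian integral gives
$$\mathbb E\Lambda_i=\tfrac12+\tfrac12\Big(\frac{r^4}{2r^2-1}\Big)^{N/2}\le\big(1+(r^2-1)^2\big)^{N/2}\le e^{288N\varepsilon^2}\le m^{1/4}.$$
By Markov's inequality, with probability $1-o(1)$ at most $m/16$ indices have $\Lambda_i>\sqrt m$.

Given the samples and the method's random choices, the $r_i$ are independent, and $r_i=r$ has probability $1/(1+\Lambda_i)$. The overall success probability is thus at most
$$o(1)+\big(1-1/(1+\sqrt m)\big)^{m/16}=o(1).\qquad∎$$

The next theorem shows that, for fixed $L$, the factor in Theorem 2(b) has the best possible order. In its instances $\ln(5LW/\delta)=O(k)$. Thus polylogarithmically many samples give a factor $O(\sqrt k)$, while the factor $\sqrt k/9$ needs nearly linearly many.

The obstruction is a light topology that depends on removing exactly the right bars, in the spirit of Sved and Ginos (1968). We use Hadamard matrices as in the theory of projection constants (Sobczyk 1941). The topology is hidden in a Gaussian direction of small variance, as in the negatively spiked model of Bandeira *et al.* (2020).

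**Theorem 4.** *Let $k\ge128$ be a power of two, and let $\delta=2^{-k}$. For all large $n$ there are a plane ground structure with $m\le2kn$ bars (rollers and crossing bars are allowed) and a finite family of load laws with the following properties.*

(a) *Each law satisfies* (S) *with $L=3$, and $\delta\le W\le k+2$.*

(b) *Suppose that a method uses $N$ samples and, under each law, finds with probability at least $\frac12$ a feasible design for $(\mathcal P^\delta)$ of weight at most $(\sqrt k/9)\operatorname{val}(\mathcal P^\delta)$. Then $N\ge n/(6\ln n)$.*

*Proof.* Let $Q$ be the Sylvester–Hadamard matrix of order $k$ divided by $\sqrt k$. It is symmetric and orthogonal, with trace zero and entries $\pm k^{-1/2}$. Let the $k/2$ columns of $V$ be an orthonormal basis of its eigenspace for $-1$. Put $\Gamma=k^{3/2}$.

*The structure.* Take $k$ input rollers, with displacements $u=(u_1,\dots,u_k)$. Join each to a support by a horizontal *main bar* of unit length, so that $s_i=x_iu_i$.

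We attach a linkage by repeating the following step. Take two rollers or supports, with displacements $a_1,a_2$. Join them to a new free node by bars of distinct finite slopes $\beta_1,\beta_2$. Join that node to a new roller by a bar of finite slope $\beta_3$. The three new elongations determine the three new degrees of freedom. If these elongations vanish, the new roller moves by
$$a_1+\frac{\beta_3-\beta_1}{\beta_2-\beta_1}(a_2-a_1).$$
This produces any affine combination and, with a support as one of the two nodes, any multiple. We can therefore build $k/2$ output rollers whose displacements are
$$V^Tu+Ce. \tag{13}$$
Here $e$ lists the elongations of the linkage bars, $C$ depends only on $k$, and $(u,e)$ are coordinates for the displacements of this part of the structure.

To each output attach a *switch*. It consists of $n$ rollers, each joined by non-vertical bars to that output and to a support. For large $n$ there are at most $2kn$ bars in total. Finally, shrink everything except the main bars by a factor $h$, moving the supports of the main bars accordingly. Directions, and hence (13), are unchanged.

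*The loads.* Let $\xi$ and $\omega$ be independent vectors of independent random signs. For $z\in\{\pm1\}^n$, let $\chi$ be an independent centred Gaussian vector with covariance $I-(1-\nu^2)zz^T/n$. Put
$$M'=5nk^2\Gamma,\qquad\nu=\sqrt{\delta/(kn)}\,/M',$$
and let $M$ be a large constant depending only on $k$. Apply the following forces:

- the horizontal force $\xi_i$ at input $i$;
- opposite axial forces $M\omega_r$ at the ends of linkage bar $r$;
- the horizontal force $2M'\chi_j$ at roller $j$ of every switch;
- the horizontal force $-M'\sum_j\chi_j$ at every output.

These laws, indexed by $z$, satisfy (S) with $L=3$.

Let $t_{lj}$ be the horizontal force that roller $j$ of switch $l$ transmits to its output, and put $\lambda_l=\sum_j(t_{lj}-M'\chi_j)$. By (13) and virtual work, the forces $s$ in the main bars and the axial forces $q$ in the linkage are
$$s=\xi+V\lambda,\qquad q=M\omega+C^T\lambda. \tag{14}$$

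*A light design.* In each switch keep, at roller $j$, only the bar to the output if $z_j=1$, and only the bar to the support otherwise. The result is statically determinate, and $\lambda_l=M'z^T\chi$.

Give the main bars unit volume. Their contribution to $\mathcal G$ is at most $\sum_l\|\lambda_l\|^2=\delta/2$. Give the other retained bars volume $1/m$. Their axial forces do not depend on $h$, so their contribution is $O(h^2)$. Choose $h$ so that it is at most $\delta/2$ for every $z$.

Then $\operatorname{val}(\mathcal P^\delta)\le k+1$, and (1) and (2) give $W\le k+2$. By (14), the components of $s$ and $\xi$ orthogonal to the range of $V$ agree, so $W\ge\sqrt{k/2}\ge\delta$. This proves (a).

*Every light design reveals $z$.* Since $(\sqrt k/9)(k+1)\le\Gamma/8$, it suffices to consider a feasible design of weight $w\le\Gamma/8$. It satisfies
$$\sum_ix_i\|\sigma_i\|^2\le2w+2\delta\le\Gamma. \tag{15}$$
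For the main bars this gives $\sum_i\|s_i\|^2\le w\Gamma$. Since $\lambda=V^T(s-\xi)$, we get $\|\lambda_l\|\le\Gamma$.

The term of (15) belonging to linkage bar $r$ is $\|q_r\|\|e_r\|$, and (14) gives $\|q_r\|\ge M-\Gamma\sum_l|C_{lr}|$. We fix $M$ so large that these bounds imply $\|(Ce)_l\|\le k^{-2}/2$ for all $l$.

Call a switch *closed* if both bars at one of its rollers have horizontal stiffness at least $\kappa_0=16k^4\Gamma$. By (15), the displacement of its output then has norm at most $2\sqrt{\Gamma/\kappa_0}=k^{-2}/2$.

Suppose that all switches are closed. Then (13) gives $\|(V^Tu)_l\|\le k^{-2}$ for all $l$. Define
$$S=\mathbb E\,s\xi^T,\qquad U=\mathbb E\,u\xi^T,\qquad\Lambda=\mathbb E\,\lambda\xi^T,$$
so that $S=I+V\Lambda$ and $S_{ij}=x_iU_{ij}$. Let $v$ be a column of $V$. Then $Sv$ lies in the range of $V$, and the entries of $V^TUv$ are at most $k^{-2}$ in absolute value. In the Euclidean norm,
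$$|Sv|^2\le w\,(Sv)^TUv\le w\,|Sv|\,|V^TUv|\le w\,k^{-3/2}|Sv|.$$
Hence $|Sv|\le\frac18$. Using $QV=-V$ and $\operatorname{tr}Q=0$, we obtain
$$k^{-1/2}\sum_{i,j}|S_{ij}|\ge\operatorname{tr}(QS)=\frac k2-\operatorname{tr}(V^TSV)\ge\frac k4. \tag{16}$$

On the other hand, $\mathbb E[s_i\mid\xi]=\sum_jS_{ij}\xi_j$, and this equals $\sum_j|S_{ij}|$ with probability at least $2^{-k}$. By Jensen's inequality,
$$\delta\ge2^{-k}\sum_{i\le k:\,x_i>0}\Big[\sum_j|S_{ij}|-x_i\Big]_+^2\Big/x_i.$$
Thus $\sum_{i,j}|S_{ij}|\le w+\sqrt w<\Gamma/4$, which contradicts (16).

So some switch is not closed; let $l$ be the first one. Put $\hat z_j=-1$ if the bar from roller $j$ to the output has horizontal stiffness below $\kappa_0$. Otherwise the bar to the support does, and we put $\hat z_j=1$. The vector $\hat z$ depends only on the design.

By (15), the horizontal force in a bar of stiffness below $\kappa_0$ has norm at most $\sqrt{\kappa_0\Gamma}=4k^2\Gamma$. Hence $\|t_{lj}-(1+\hat z_j)M'\chi_j\|\le4k^2\Gamma$, and
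$$M'\|\hat z^T\chi\|\le\|\lambda_l\|+4nk^2\Gamma\le M'.$$
If $\hat z\ne\pm z$, then $\|\hat z^T\chi\|^2\ge n-(n-2)^2/n\ge2$. Therefore $\hat z=\pm z$.

*Counting information.* Choose the pair $\pm z$ uniformly among its $2^{n-1}$ values. The relative entropy of $\chi$ with respect to the standard Gaussian law is at most $\ln(1/\nu)$, which is at most $2\ln n$ for large $n$. The mutual information between $\pm z$ and the samples is thus at most $2N\ln n$.

Fano's inequality (Cover and Thomas 2006) says that a uniform choice among $K$ alternatives is identified with probability at most $(\text{mutual information}+\ln2)/\ln K$. Here this gives
$$\frac12\le\frac{2N\ln n+\ln2}{(n-1)\ln2},$$
and (b) follows for large $n$. ∎

## 8 Conclusions

For subgaussian loads, the data needed to bound the root mean square stress in every bar at nearly minimal weight grows only polylogarithmically with the ground structure. For centred elliptical laws of known type, the same data nearly solves the problem of Evgrafov and Patriksson for every feasible relaxation parameter. For general subgaussian laws with fixed $L$, a loss of order $\sqrt{\log(W/\delta)}$ is attainable when $\delta$ is small relative to $W$. In the worst case, a smaller order requires nearly linearly many samples.

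The exact power of the logarithm remains open; it lies between one and four. We have not optimized the constants or tested the method numerically. Heavier tails are not covered, nor are unilateral constraints, under which the stresses cease to be linear in the load.
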